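# Limits of low rank representation in multi-task offline learning: a tight trade-off between accuracy and policy oracle calls

Claude

*Autonomous unpublished manuscript*

## Abstract

For $M$ offline reinforcement learning tasks whose $d$-dimensional parameters share a $k$-dimensional subspace, Shi and Wu bound the total suboptimality by $\sqrt R$ times a coverage term, with $R=\tilde O(Mk+kd)$. We determine how far $R$ can be lowered. Let $\mathcal A$ be the action set and $D=\min\{d,\log|\mathcal A|\}$. Suppose that all tasks draw equally many samples from one state-action distribution. Suppose also that the learner accesses the actions through $T$ calls to greedy, pessimistic or soft-max policies, where $T$ exceeds a fixed polynomial and all other computation is free. Up to logarithmic factors, the best value of $R$ is

$$\min\Big\{MD,\ k\Big(M+D+\min\Big\{\sqrt{Md},\ \frac{MD}{\log T}\Big\}\Big)\Big\}.$$

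The lower bound needs no hardness assumption and holds at horizon one. The upper bound holds at every horizon when Bellman backups have bounded parameters in the shared subspace. Thus the ambient dimension can be removed, but removing it can take exponentially many calls. If the tasks may have different data distributions, no algorithm improves on the order $\min\{MD,\,Mk+kd\}$.

## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from data that have already been collected. Pessimistic algorithms bound their loss against a comparator policy by a confidence radius times a measure of how poorly the data cover that comparator [Jin et al., 2021, Zanette et al., 2021]. When several tasks share a representation, one hopes to pay for that representation only once and so shrink the radius.

For regression, this hope is confirmed by Du et al. [2020] and Tripuraneni et al. [2021], and Cai et al. [2026] give sharp rates for estimating the shared subspace. Yang et al. [2020] and Hu et al. [2021] prove upper and lower bounds on online regret. Ishfaq et al. [2024] and Bose et al. [2024] study offline tasks whose shared features are unknown. The closest work is Shi and Wu [2022], who combine the confidence sets of Hu et al. with the actor-critic method of Zanette et al. Apart from an optimization error that vanishes with the number of actor updates, their bound is

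$$\sum_{m=1}^M \Big(V_{1,m}^{\pi_m}(s_{1,m})-V_{1,m}^{\hat\pi_m}(s_{1,m})\Big)\le \sqrt R\,\sum_{h=1}^H\sqrt{\sum_{m=1}^M\Big(\mathbb E_{\pi_m}\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}\Big)^2}\tag{1}$$

with $R=\tilde O(Mk+kd)$. This is the number of parameters of a $d\times M$ matrix of rank $k$, so it looks unimprovable.

Their formulation has two features that this count ignores: the action set is finite, and all tasks use the same data distribution. We show that together they change the answer. With $D=\min\{d,\log|\mathcal A|\}$, the optimal $R$ is, up to logarithmic factors, the smaller of $MD$ and the entry below. The value $MD$ is attained by learning each task separately.

| Access to the actions | Optimal $R$, when below $MD$ |
|---|---|
| Unrestricted | $k(M+D)$ |
| $T$ policy oracle calls | $k\big(M+D+\min\{\sqrt{Md},\,MD/\log T\}\big)$ |
| Polynomially many calls | $k(M+D+\sqrt{Md})$ |

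The main result is the lower bound (Theorem 1), which holds at horizon one and allows unlimited computation between calls. Theorem 3 matches it at every horizon, for equal sample sizes and under a closedness condition on the shared subspace. Theorem 2 shows that the common distribution is essential: without it, $k(M+d)$ returns. To our knowledge, neither the rate $k(M+D)$ nor its oracle cost was known.

Several ingredients have precedents.

- Replacing $d$ by $\log|\mathcal A|$ in a single task goes back to Auer [2002] and Chu et al. [2011].
- Our critic writes each task as a linear combination of the others, as synthetic control does [Abadie et al., 2010].
- The scale $\sqrt{Md}$ is the familiar threshold for estimating the shorter singular vectors of a rectangular matrix [Baik et al., 2005, Cai and Zhang, 2018].
- Hiding a good point behind an optimization oracle is a standard device [Brieden et al., 2001, Hazan and Koren, 2016].

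The new step in the lower bound controls a learner that also holds noisy data about the hidden points. We choose a rank-$k$ prior whose posterior is strongly log-concave below the spectral threshold. This gives the success probability of each call an exponential bound of the right order in every parameter.

## 2 Background and formulation

### 2.1 Collection of tasks and offline data

There are $M$ Markov decision processes with horizon $H$, a common measurable state space $\mathcal S$ and a finite action set $\mathcal A$ with $|\mathcal A|\ge3$. Task $m$ has a known start state $s_{1,m}$, mean rewards $r_{h,m}$ and transitions $\mathbb P_{h,m}$. A policy $\pi$ has value functions $V^\pi_{h,m}$ and $Q^\pi_{h,m}$, which we assume take values in $[-1,1]$. The tasks share a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. Throughout, $1\le k\le\min\{M,d\}$, and an unmarked matrix norm is the operator norm.

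**Assumption 1** (Common data distribution). *For each $(h,m)$ we observe $n$ tuples $(s,a,r,s^+)$, together with their features. All tuples are independent. The pair $(s,a)$ has a distribution $p$ that does not depend on $h$ or $m$. Given this pair, $r-r_{h,m}(s,a)$ is centered and 1-sub-Gaussian, and $s^+\sim\mathbb P_{h,m}(\cdot\mid s,a)$.*

We write $\Sigma_{h,m}=I+\sum\phi(s,a)\phi(s,a)^\top$, where the sum is over these $n$ tuples.

**Assumption 2** (Shared low rank backups). *For each $h$ there is a subspace $\mathcal B_h\subseteq\mathbb R^d$ of dimension $k$ with the following property. For every $m$ and every measurable $f:\mathcal S\to[-1,1]$,*

$$r_{h,m}+\mathbb P_{h,m}f=\langle\phi,\theta\rangle\quad\text{for some }\theta\in\mathcal B_h\text{ with }\|\theta\|_2\le2.$$

*At $h=H$ this is required only for $f=0$.*

For $H=1$, this says that the reward parameters form a matrix of rank at most $k$, which is the model of Shi and Wu. For $H>1$ it is stronger than their condition, which places only the parameters of the functions $Q^\pi_{h,m}$ in $\mathcal B_h$. It is a joint closedness condition of the kind used by Hu et al. [2021]. We make no assumption on task diversity, incoherence or eigenvalues.

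### 2.2 Policy access and performance criterion

The action set can be very large, so it matters how an algorithm searches it.

**Definition 1** (Policy oracle). *A call specifies a state $s$, a vector $q\in\mathbb R^d$, a number $\beta\ge0$ and a pair $(h,m)$. These define the scores*

$$\langle\phi(s,a),q\rangle-\beta\|\phi(s,a)\|_{\Sigma_{h,m}^{-1}},\qquad a\in\mathcal A.$$

*The oracle returns an action and its feature vector. The caller chooses whether this is the action of highest score (with ties broken in a fixed order), a sample from the soft-max of the scores, or an action named by the caller.*

*An algorithm has budget $T$ if it accesses $\phi$ only through the data and at most $T$ calls. The count includes training and one episode of each returned policy. Budget $T=\infty$ means that $\phi$ is known.*

This covers the planning step of pessimistic value iteration. It also covers a soft-max actor implemented by sampling, with an arbitrarily expensive critic.

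**Definition 2** (Squared radius). *An algorithm has squared radius $R$ on a class of instances if, on each instance, with probability at least $9/10$, its policies $\hat\pi_m$ satisfy (1) for all comparators $\pi_1,\dots,\pi_M$.*

## 3 Low rank algorithm in the space of tasks

A $d\times M$ matrix of rank $k$ has two associated subspaces. The column space is the usual representation and has about $kd$ parameters. The row space records linear relations among the tasks and has only about $kM$. Our critic learns the row space, and only as accurately as the available actions require.

Fix a failure probability $\delta\in(0,1)$ and let $L=C\log(2dMHn/\delta)$ for a large absolute constant $C$. The notation $\tilde O$ hides powers of $L$ only. Assume that $4$ divides $n$, and split each dataset into equal folds numbered $0,1,2,3$. Put

$$\Sigma=\Sigma_{1,1},\qquad \omega(s,a)=\|\phi(s,a)\|_{\Sigma^{-1}},\qquad \kappa=120L,\qquad \sigma=2\sqrt\kappa .$$

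The algorithm works backward from $\hat V_{H+1,m}=0$. At stage $h$, let $\Sigma^{(j)}_{h,m}$ be the identity plus the Gram matrix of fold $j$. For $j=1,2,3$, compute

$$y_m^{(j)}=\big(\Sigma^{(j)}_{h,m}\big)^{-1}\sum_{\text{fold }j}\phi(s,a)\big(r+\hat V_{h+1,m}(s^+)\big).$$

Let $Y^{(j)}$ have these columns, and let $Y_J^{(j)}$ be its restriction to a set $J$ of tasks.

### 3.1 The critic: fitting relations among tasks

The critic partitions the tasks into $\lceil M/b\rceil$ blocks of size at most $b$. For each block $J$ it chooses an orthogonal projection $P$ on $\mathbb R^J$ of rank $\min\{k,|J|\}$. The pooled estimates $\tilde\theta_m$, $m\in J$, are the columns of $Y_J^{(1)}P$. There are two rules for choosing $P$.

**Spectral rule.** Take $b=M$. Let $P$ project onto the top $k$ eigenvectors of the symmetric part of $Y^{(1)\top}\Sigma Y^{(2)}$.

**Search rule.** Take any $b\in[M]$, and put

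$$\tau=6\sigma\sqrt{1+b+D+L},\qquad \epsilon=\frac1{4\sqrt{M(n+1)}}.$$

Fix an $\epsilon$-net $\mathcal N$ of the unit ball of $\mathbb R^J$, and an $\epsilon$-net $\mathcal P$ of the projections of the required rank. They can be chosen with $|\mathcal N|\le(3/\epsilon)^b$ and $|\mathcal P|\le(6/\epsilon)^{b\min\{k,b\}}$. Say that $P$ *fits* a state $s$ if

$$\max_a\Big\{\langle\phi(s,a),Y_J^{(1)}v\rangle-2\tau\,\omega(s,a)\Big\}\le0\quad\text{for all }v\in\mathcal N\text{ with }\|Pv\|_2\le\epsilon .$$

One call for each $v\in\mathcal N$ decides this for all $P$ at once.

The *test states* of the block are its start states if $h=1$, and otherwise the next states in fold 0 of its stage $h-1$ data. Choose any $P\in\mathcal P$ that fits all test states. If there is none, choose $P\in\mathcal P$ arbitrarily.

### 3.2 The actor: a shortlist with pessimistic validation

The critic controls the total error but does not reveal how it is divided among the tasks. The actor therefore tries several penalties and compares the resulting actions on fresh data. Selection by the best lower confidence bound also appears in Lee et al. [2022].

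Let $\gamma=6\sigma\sqrt{2+L}$. At a state $s$ of task $m$, the actor proceeds as follows.

1. For each power of two $\beta\in[1,e^L]$, obtain an action $a_\beta$ maximizing $\langle\phi(s,a),\tilde\theta_m\rangle-\beta\omega(s,a)$.
2. Give $a_\beta$ the validation score $\langle\phi(s,a_\beta),y_m^{(3)}\rangle-2\gamma\omega(s,a_\beta)$.
3. Let $\hat\pi_{h,m}(s)$ be the action with the best validation score. Let $\hat V_{h,m}(s)$ be that score, clipped to $[-1,1]$.

Each evaluation uses $O(L)$ calls.

## 4 Main results

Define

$$R^\star(T)=\min\Big\{MD,\ k\Big(M+D+\min\Big\{\sqrt{Md},\ \frac{MD}{\log T}\Big\}\Big)\Big\}.$$

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1** (Lower bound for every budget). *Let $H=1$, $n\ge Cd^2\log(2M)$ and $\max\{d,3\}\le T\le\infty$. If an algorithm with budget $T$ has squared radius $R$ on the instances satisfying Assumptions 1 and 2, then*

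$$R\ge c\,R^\star(T).$$

**Theorem 2** (The common distribution is necessary). *Let $H=1$ and $n\ge Cd^2\log(2M)$. Weaken Assumption 1 by allowing $p$ to depend on the task. Every algorithm with squared radius $R$ on the resulting class, whatever its budget, has*

$$R\ge c\min\{MD,\ k(M+d)\}.$$

Both theorems remain true if (1) is required only for optimal comparators and the learner knows the data distributions. The hard instances have parameters of norm at most one. With high probability, their coverage terms differ across tasks by a factor of at most two, which is the uniform coverage regime emphasized by Shi and Wu.

**Theorem 3** (Matching upper bound). *Suppose that Assumptions 1 and 2 hold, with any horizon $H$ and with $n$ divisible by $4$. With probability at least $1-\delta$, there are numbers $c_{h,m}\ge0$ such that the algorithm of Section 3 satisfies*

$$V^\pi_{1,m}(s_{1,m})-V^{\hat\pi_m}_{1,m}(s_{1,m})\le\sum_{h=1}^Hc_{h,m}\,\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}\tag{2}$$

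*for every task $m$ and policy $\pi$. Moreover, for every $h$:*

- *The spectral rule gives $\sum_mc_{h,m}^2=\tilde O\big(k(M+D+\sqrt{Md})\big)$. It uses at most $e^L$ calls and polynomial additional time.*
- *The search rule gives $\sum_mc_{h,m}^2=\tilde O\big(\lceil M/b\rceil\min\{k,b\}(b+D)\big)$. It uses at most $e^{bL}$ calls.*

*Consequently, for every budget $T\ge e^L$, bound (1) is attainable with $R=\tilde O(R^\star(T))$.*

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

**Remark:** Suppose that $d\ge MD^2/k^2$, so that the spectral rule offers no gain, and that $T\ge d$. For $G$ above an absolute constant, Theorem 1 shows that improving the separate-task value $MD$ to $MD/G$ requires

$$T\ge e^{\Omega(kG)}.$$

By Theorem 3, $e^{\tilde O(kG)}$ calls suffice as long as $G$ is below $\min\{M,D\}/k$ by a polylogarithmic factor.

For example, take $k=1$, $M=D$ and $d=D^4$, with $n$ polynomial in $D$. Ignoring logarithms, the squared radius of Shi and Wu is $D^4$. The optimum with polynomially many calls is $D^2$, which needs no sharing. The unrestricted optimum is $D$.

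## 5 Conclusion and Discussion

The term $kd$ pays for learning the representation, and good decisions do not always require learning it. Under a common data distribution it is enough to learn relations among the tasks, which reduces $kd$ to $kD$. Finding those relations costs either the additional term $k\sqrt{Md}$ or many oracle calls. When the data distributions differ, different tasks can depend on disjoint parts of the representation, and the full parameter count returns.

There are three limits to these results. Theorem 1 is a query lower bound, so an explicitly described action set may allow faster algorithms. For $H>1$, Theorem 3 uses closedness of the shared subspace under backups, and we do not claim it under low rank of the functions $Q^\pi$ alone. Finally, we optimize the multiplier of the coverage term in (1), and other measures of coverage may lead to other rates.

## Appendix A: Proofs of the lower bounds

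### A.1 Reduction to a Gaussian matrix

All instances have $H=1$ and standard Gaussian reward noise. Besides $M$ distinct start states, there are $d$ probe states. Every action at probe $i$ has feature $e_i$. The data of task $m$ are uniform on the probes in a set $I_m\subseteq[d]$, with a fixed action, and all sets $I_m$ have the same size. Assumption 1 holds when these sets coincide.

Put $\nu=n/|I_m|\ge Cd\log(2M)$ and $\bar\nu=\lfloor2\nu\rfloor$. By Chernoff's bound, with probability at least $0.99$ every task samples each of its probes between $\nu/2$ and $2\nu$ times. Call this the *design event*.

Write the reward parameter of task $m$ as $\theta_m/\sqrt{\bar\nu}$, and let $\Theta=(\theta_1,\dots,\theta_M)$. The instance is admissible, with parameters of norm at most one, if $\operatorname{rank}\Theta\le k$ and $\|\theta_m\|_2^2\le4d$ for all $m$.

On the design event, give the learner extra samples until each of these probes has $\bar\nu$ observations. By sufficiency, the data can then be simulated from

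$$Y_{im}=\Theta_{im}+Z_{im},\qquad i\in I_m,\qquad Z_{im}\ \text{independent }N(0,1),$$

and independent randomness.

Below, the *scaled gap* is $\sqrt{\bar\nu}$ times the total gap to the optimal policies. Every optimal action will have a unit feature vector supported on $I_m$. On the design event its coverage term is at most $\sqrt{2/\nu}\le2/\sqrt{\bar\nu}$. Hence (1) implies

$$\text{scaled gap}\le2\sqrt{RM}.\tag{3}$$

### A.2 Bounds that hold for every budget

We use Assouad's method. Suppose that $|I_m|=t\le D$. At $s_{1,m}$, let the actions have all the features in $\{\pm1/\sqrt t\}^{I_m}$, repeated as necessary. This is possible because $2^t\le|\mathcal A|$.

Suppose that each entry $\Theta_{im}$, $i\in I_m$, is $1/(2\sqrt g)$ times one of a collection of independent uniform signs. Suppose also that each sign occurs in at most $g$ observed entries.

Flipping one sign changes the law of $Y$ by Kullback–Leibler divergence at most $1/2$, and hence by total variation at most $1/2$. Each coordinate of each chosen action therefore has the wrong sign with probability at least $1/4$.

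The scaled gap lies between $0$ and $G_0=M\sqrt{t/g}$, and its expectation is at least $G_0/4$. So it is at least $G_0/8$ with probability at least $1/7$. Since $0.99/7>1/10$, inequality (3) gives

$$R\ge\frac{Mt}{256\,g}.\tag{4}$$

We apply (4) three times. In each case $\Theta$ has rank at most $k$.

**(a)** Let $t=\min\{k,\lfloor D\rfloor\}$ and $I_m=[t]$. Give every task its own signs on $[t]$ and zeros elsewhere. Then $g=1$ and $R\gtrsim M\min\{k,D\}$.

**(b)** Let $t=\lfloor D\rfloor$ and $I_m=[t]$. Divide the tasks evenly into $k$ groups, with one parameter vector for each group. Then $g=\lceil M/k\rceil$ and $R\gtrsim kD$.

Both constructions satisfy Assumption 1, so for every budget

$$R\gtrsim\min\{MD,\ k(M+D)\}.\tag{5}$$

**(c)** Let $t=\lfloor D\rfloor$, and take $B=\lfloor d/t\rfloor$ disjoint sets of $t$ coordinates. Draw $k$ parameter vectors with independent signs on all these sets. Distribute the tasks evenly among the $kB$ pairs consisting of a parameter vector and a coordinate set. A task uses that vector as $\theta_m$ and that set as $I_m$. Then $g=\lceil M/(kB)\rceil$, and

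$$R\gtrsim t\min\{M,kB\}\gtrsim\min\{MD,kd\}.$$

Constructions (a) and (c) prove Theorem 2. ∎

### A.3 Proof of Theorem 1

Let

$$\Lambda=\min\Big\{D,\ \frac{kD}{\log T},\ k\sqrt{d/M}\Big\}.$$

Since $R^\star(T)\le\min\{MD,k(M+D)\}+M\Lambda$, it remains to prove $R\gtrsim M\Lambda$.

We choose a small absolute constant $c_0$ and then a large absolute constant $C_0$. If $\Lambda<C_0\min\{k,D\}$, construction (a) suffices. Otherwise $\Lambda\ge C_0k$, and so

$$D\ge C_0,\qquad \log d\le\log T\le D/C_0,\qquad d\ge C_0^2M.\tag{6}$$

Take $I_m=[d]$ for every task.

**The prior.** Put

$$\alpha=\frac{c_0\Lambda}{kd}\le\frac{c_0}{\sqrt{Md}}.$$

Draw $U\in\mathbb R^{k\times M}$ with independent $N(0,\alpha)$ entries, conditioned on $\|U\|\le6\sqrt{\alpha M}$. As $k\le M$, the conditioning event has probability at least $1-e^{-8}$, by Gaussian concentration of the operator norm. For small $c_0$ we have $\|U\|^2\le1/2$. Define

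$$K=(I-U^\top U)^{-1}-I.$$

Then $K$ has rank at most $k$, and

$$U^\top U\preceq K\preceq2U^\top U,\qquad \|K\|\le\sqrt{M/d}.$$

Given $U$, let the $d$ rows of $\Theta$ be independent $N(0,K)$ vectors. Thus $\operatorname{rank}\Theta\le k$, and the rows of $Y$ are independent $N(0,I+K)$ vectors.

We record three events.

1. With probability at least $0.99$, the matrix $E=Y^\top Y-dI$ satisfies $\|E\|\le C_1\sqrt{Md}$ for an absolute constant $C_1$. Indeed, $\|Y^\top Y-d(I+K)\|=O(\sqrt{Md})$ with this probability [Vershynin, 2018, Theorem 4.6.1], and $d\|K\|\le\sqrt{Md}$. For suitable $c_0$ and $C_0$, it follows that
$$\|E\|\le\frac1{2\alpha},\qquad\|Y\|^2\le2d.\tag{7}$$

2. Given $U$, the variable $\|\theta_m\|_2^2/K_{mm}$ is $\chi^2_d$. By (6) and a union bound, with probability at least $0.99$,
$$\tfrac12\sqrt d\,\|Ue_m\|_2\le\|\theta_m\|_2\le2\sqrt d\quad\text{for all }m.\tag{8}$$

3. We have $\Pr(\chi_k^2\le10^{-4}k)\le(10^{-4}e)^{k/2}<0.017$. By Markov's inequality, and allowing for the conditioning, with probability at least $0.96$ at least half the columns of $U$ have norm at least $\sqrt{\alpha k}/100$. Together with (8), this gives
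$$\sum_m\|\theta_m\|_2\ge\frac{M\sqrt{c_0\Lambda}}{400}.\tag{9}$$

The next lemma bounds the chance that a direction chosen from the data is well aligned with a task parameter.

**Lemma 1.** *Condition on any $Y$ satisfying (7). For every fixed unit vector $q$, task $m$ and $x>0$, with conditional probability at least $1-2e^{-x}$,*

$$\langle q,\theta_m\rangle\le\|Ue_m\|_2\Big(\sqrt{4\alpha d(2k+3x)}+\sqrt{2x}\Big).$$

*Proof.* Given $U$, each row of $Y$ has precision matrix $I-U^\top U$. The likelihood of $U$ is therefore proportional to

$$\det(I-U^\top U)^{d/2}\exp\big(\tfrac12\operatorname{tr}(UY^\top YU^\top)\big).$$

Expand the log determinant. On the convex set $\{\|U\|\le6\sqrt{\alpha M}\}$, the posterior density is proportional to $e^{-W(U)}$, where

$$W(U)=\frac{\|U\|_F^2}{2\alpha}-\frac12\operatorname{tr}(UEU^\top)+\frac d2\sum_{j\ge2}\frac{\operatorname{tr}\big((U^\top U)^j\big)}j .$$

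Each trace in the series is a power of a Schatten norm, so it is convex in $U$. By (7), $\nabla^2W\succeq I/(2\alpha)$. Also $W$ is even, so the posterior mean of $U$ is zero.

The Brascamp–Lieb inequality [1976] says that a density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succeq\lambda I$, has covariance at most $I/\lambda$. It applies to every exponential tilt of the posterior, and so bounds the Hessian of the log moment generating function. Hence

$$\mathbb E\big[e^{\langle A,U\rangle}\mid Y\big]\le e^{\alpha\|A\|_F^2}\quad\text{for every matrix }A.$$

Since $\|Y^\top q\|_2^2\le2d$, the vector $UY^\top q\in\mathbb R^k$ is sub-Gaussian with variance proxy $4\alpha d$. A centered sub-Gaussian vector in $\mathbb R^k$ with proxy $v$ has squared norm at most $v(2k+3x)$ with probability at least $1-e^{-x}$ [Hsu et al., 2012].

Finally, $K(I+K)^{-1}=U^\top U$. Gaussian conditioning shows that, given $(U,Y)$,

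$$\theta_m\sim N\big(YU^\top Ue_m,\ \|Ue_m\|_2^2I_d\big).$$

So $\langle q,\theta_m\rangle\le\|Ue_m\|_2(\|UY^\top q\|_2+\xi)$ for a standard normal $\xi$. The two tail bounds prove the lemma. ∎

**The actions.** Let $t=\lfloor D/16\rfloor$, and partition $[d]$ into $\lceil d/t\rceil$ sets of size at most $t$. Take a $1/2$-net of the unit sphere on each coordinate set, and multiply all the points by $1/2$. Call the resulting set $\mathcal C$ the *decoys*. By (6),

$$|\mathcal C|\le d\,5^t\le e^{D/4}.$$

Every unit vector $q$ has norm at least $\sqrt{t/(2d)}$ on one of the coordinate sets. Therefore

$$\max_{z\in\mathcal C}\langle q,z\rangle\ge\frac14\sqrt{\frac t{2d}}\ge\frac1{32}\sqrt{\frac Dd}.\tag{10}$$

Define a *null feature map* by assigning decoys to the actions at each start state, with every decoy used at least $N=\lfloor|\mathcal A|/|\mathcal C|\rfloor\ge e^{D/2}$ times.

To obtain the *true feature map*, choose independent uniform actions $a_m^\star\in\mathcal A$ and reset

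$$\phi(s_{1,m},a_m^\star)=\theta_m/\|\theta_m\|_2 .$$

The action $a_m^\star$ is optimal in task $m$. Every other action has scaled gap at least $\|\theta_m\|_2/2$. The two feature maps agree on the probes, so they give the same data.

**The null run.** Condition on a design in the design event. Run the algorithm, followed by one episode of each returned policy, using the null oracle. Stop it if it exceeds $T$ calls. This run depends only on $Y$ and independent randomness. Conditioning on it therefore does not change the posterior of $(U,\Theta)$ given $Y$.

Apply Lemma 1 to each nonzero query vector at a start state, after normalization, with $x=\log(200T)\le2\log T$. We have $\alpha dk\le c_0D$ and $\alpha d\log T\le c_0D$. Outside an event of probability at most $0.03$, which includes failure of (7) or (8), every such query $q$ at $s_{1,m}$ satisfies

$$\Big\langle\frac q{\|q\|_2},\frac{\theta_m}{\|\theta_m\|_2}\Big\rangle\le2\Big(\sqrt{32c_0}+\frac2{\sqrt{C_0}}\Big)\sqrt{\frac Dd}<\frac1{32}\sqrt{\frac Dd}.\tag{11}$$

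Every empirical covariance matrix has condition number less than four. A vector of norm one thus has a strictly larger uncertainty penalty than any decoy. By (10) and (11), the best decoy scores strictly above the true feature of $a_m^\star$ in every call, except when $q=0$ and $\beta=0$. In that case all scores vanish under both maps.

**Comparison with the true run.** The labels $a_m^\star$ are independent of the null run. So the probability that this run names, receives or plays $a_m^\star$ at $s_{1,m}$, for any $m$, is at most $(T+M)/|\mathcal A|$.

Consider a call for which the score comparison above holds and whose null answer is not $a_m^\star$.

- A greedy or named-action call has the same answer under the true map.
- A true soft-max call gives $a_m^\star$ probability at most $1/N$, since at least $N-1$ other actions score at least as highly. Conditional on avoiding $a_m^\star$, the two soft-max distributions agree. The answers can therefore be coupled to differ with probability at most $1/N$.

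By (6), $(T+M)/|\mathcal A|+T/N\le0.01$. Including failure of the design event, the true run plays some optimal action with probability at most $0.05$.

By Markov's inequality, with probability at least $0.9$ every returned policy gives its optimal action probability at most $1/2$. Intersect this with the design event, (8) and (9). With probability greater than $0.8$, the instance is admissible and

$$\text{scaled gap}\ge\frac14\sum_m\|\theta_m\|_2\ge\frac{M\sqrt{c_0\Lambda}}{1600}.$$

On each admissible instance, (1) fails with probability at most $0.1$. So (3) holds at some outcome in this event, which gives $R\gtrsim M\Lambda$. Together with (5), this proves Theorem 1. ∎

## Appendix B: Proof of Theorem 3

All union bounds below involve polynomially many events, each of probability at most $e^{-L}$ times a polynomial in $d,M,H,n$ and $L$. The constant in $L$ makes their total probability at most $\delta$.

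### B.1 Regression errors

Let $G_p=(n/4)\,\mathbb E_p\phi\phi^\top$ and $\lambda=10L$. After whitening by $G_p+\lambda I$, the summands of a fold's Gram matrix $G$ have norm at most $1/\lambda$ and total variance at most $1/\lambda$. The matrix Bernstein inequality [Tropp, 2012] gives

$$\tfrac12(G_p+\lambda I)\preceq G+\lambda I\preceq\tfrac32(G_p+\lambda I)$$

except with probability $2de^{-L}$. When this holds for every fold, any two matrices $\Sigma',\Sigma''$ among the $\Sigma_{h,m}$ and $\Sigma_{h,m}^{(j)}$ satisfy

$$\Sigma'\preceq6(G_p+\lambda I)\preceq12\lambda\Sigma''=\kappa\Sigma''.\tag{12}$$

This is the only use of the common distribution. From now on, condition on all sampled state-action pairs and assume (12).

The functions $\hat V_{h+1,m}$ depend only on later stages and on fold 0 of stage $h$. Condition on these data when analyzing stage $h$. By Assumption 2,

$$r_{h,m}+\mathbb P_{h,m}\hat V_{h+1,m}=\langle\phi,\theta_m\rangle,\qquad\|\theta_m\|_2\le2,$$

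and $\Theta=(\theta_1,\dots,\theta_M)$ has rank at most $k$. Put $Z^{(j)}=\Sigma^{1/2}(Y^{(j)}-\Theta)$ for $j=1,2,3$. These three matrices are conditionally independent.

**Lemma 2.** *Let $\Pi$ be a fixed orthogonal projection of rank $r$ on $\mathbb R^d$, and let $J$ be a fixed set of tasks. With probability at least $1-e^{-x}$,*

$$\|\Pi Z_J^{(j)}\|\le6\sigma\sqrt{r+|J|+x}.$$

*Proof.* The regression noise is centered and 2-sub-Gaussian. Column $m$ of $Z^{(j)}$ has mean $-\Sigma^{1/2}(\Sigma_{h,m}^{(j)})^{-1}\theta_m$, whose norm is at most $\sigma$ by (12). The means therefore contribute at most $\sigma\sqrt{|J|}$.

Also by (12), the centered columns are independent $\sigma$-sub-Gaussian vectors. Their bilinear form at any two fixed unit vectors is $\sigma$-sub-Gaussian. Using $1/4$-nets of sizes $9^r$ and $9^{|J|}$ bounds the centered part by $2\sigma\sqrt{2((r+|J|)\log9+x)}$. Add the two bounds. ∎

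Call a state $s$ *regular* for a block $J$ if

$$\|(Y_J^{(1)}-\Theta_J)^\top\phi(s,a)\|_2\le\tau\,\omega(s,a)\quad\text{for all }a.$$

For the spectral rule, use $b=M$ in the definition of $\tau$.

Each fixed state is regular with probability at least $1-e^{-L}$. If $D=d$, this is Lemma 2 with $\Pi=I$. Otherwise, apply the lemma to the line through each $\Sigma^{-1/2}\phi(s,a)$ with $x=D+L$, and sum over the actions.

### B.2 Accuracy of the critic

**Search rule.** Each test state is independent of the stage $h$ regressions. We may therefore assume that all test states are regular. Note that

$$\|\Theta_J^\top\phi\|_2\le2\sqrt{M(n+1)}\,\omega=\frac{\omega}{2\epsilon}.\tag{13}$$

Let $P^\star$ be a projection of the required rank whose range contains the row space of $\Theta_J$. Choose $P^\circ\in\mathcal P$ within distance $\epsilon$ of it. If $v\in\mathcal N$ and $\|P^\circ v\|_2\le\epsilon$, then $\|P^\star v\|_2\le2\epsilon$, so $|\langle\phi,\Theta_Jv\rangle|\le\omega$ by (13). Hence $P^\circ$ fits every regular state, and the search succeeds.

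Conversely, suppose that the chosen $P$ fits a regular state. For a unit vector $v'\in\ker P$, choose $v\in\mathcal N$ within distance $\epsilon$. Then $\|Pv\|_2\le\epsilon$. By (13), the fit condition and regularity, every action at that state satisfies

$$\langle\phi,\Theta_Jv'\rangle\le\tfrac12\omega+2\tau\omega+\tau\omega\le4\tau\omega.$$

Thus

$$\|(I-P)\Theta_J^\top\phi\|_2\le4\tau\,\omega.\tag{14}$$

**Spectral rule.** Put $A=\Sigma^{1/2}\Theta$. Apply Lemma 2 in three ways: to $Z^{(1)}$ and $Z^{(2)}$ on the column space of $A$; to $Z^{(1)}$ on $\mathbb R^d$; and, conditionally on $Z^{(1)}$, to $Z^{(2)}$ on the column space of $Z^{(1)}$. With $\Pi_A$ the projection onto the column space of $A$, we get

$$\|\Pi_AZ^{(j)}\|\lesssim\sigma\sqrt{M+L},\qquad \|Z^{(1)\top}Z^{(2)}\|\lesssim\sigma^2\sqrt{(M+L)(M+L+d)}.$$

Let $S$ be the symmetric part of $(A+Z^{(1)})^\top(A+Z^{(2)})$. Bounding the cross terms by the inequality $2xy\le x^2/2+2y^2$ gives

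$$\tfrac12A^\top A-\eta I\preceq S\preceq\tfrac32A^\top A+\eta I,\qquad \eta=\tilde O(M+\sqrt{Md}).$$

Since $A$ has rank at most $k$, every eigenvalue of $S$ after the top $k$ is at most $\eta$. So every unit vector $v\in\ker P$ has $\|Av\|_2^2\le4\eta$. At all states and actions, therefore,

$$\|(I-P)\Theta^\top\phi\|_2\le2\sqrt\eta\,\omega.\tag{15}$$

For this rule, declare that $P$ fits every state.

**From blocks to individual tasks.** Put $\bar\tau=5\tau$ for the search rule and $\bar\tau=\tau+2\sqrt\eta$ for the spectral rule. The vector of prediction errors in a block is

$$(Y_J^{(1)}P-\Theta_J)^\top\phi=P(Y_J^{(1)}-\Theta_J)^\top\phi-(I-P)\Theta_J^\top\phi .$$

At a regular state that $P$ fits, its norm is at most $\bar\tau\omega$, by (14) or (15).

This vector lies in the sum of the range of $P$ and the row space of $\Theta_J$. That subspace has dimension at most $\min\{2k,b\}$ and does not depend on the state or action. Let $\Pi$ project onto it, and put $\varepsilon_{h,m}=\bar\tau\sqrt{\Pi_{mm}}$. Every vector $z$ in the subspace satisfies $|z_m|\le\sqrt{\Pi_{mm}}\|z\|_2$. Consequently, at all these states and all actions,

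$$|\langle\phi,\tilde\theta_m-\theta_m\rangle|\le\varepsilon_{h,m}\,\omega,\qquad\text{and}\qquad \sum_{m\in J}\varepsilon_{h,m}^2\le\min\{2k,b\}\,\bar\tau^2.\tag{16}$$

### B.3 Exceptional states

Call $s$ *valid* for $(h,m)$ if every action on its shortlist satisfies

$$|\langle\phi(s,a_\beta),y_m^{(3)}-\theta_m\rangle|\le\gamma\,\omega(s,a_\beta).$$

The shortlist is independent of fold 3. By Lemma 2, a fixed state is invalid with probability $O(Le^{-L})$.

Let $X_{h,m}$ be the set of states that are invalid for $(h,m)$ or irregular for the block of $m$. Let $F_{h,m}$ be the set of states that the chosen projection of that block does not fit. We may assume that $s_{1,m}\notin X_{1,m}\cup F_{1,m}$ for every $m$.

For $h<H$ and a measurable set $B\subseteq\mathcal S$, define

$$N_{h,m}(B)=\sum_{(s,a)\in\text{fold 0 of }(h,m)}\mathbb P_{h,m}(B\mid s,a).$$

Apply Assumption 2 to $f=\mathbf 1_B$ and to $f=0$. This gives $\mathbb P_{h,m}(B\mid\cdot)=\langle\phi,\vartheta\rangle$ with $\|\vartheta\|_2\le4$. Since probabilities are at most one, $\|\vartheta\|^2_{\Sigma_{h,m}^{(0)}}\le16+N_{h,m}(B)$. By (12), at every state-action pair,

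$$\mathbb P_{h,m}(B\mid s,a)\le\sqrt{\kappa\big(16+N_{h,m}(B)\big)}\;\omega(s,a).\tag{17}$$

We bound $N_{h,m}$ for the two kinds of exceptional state. First, Fubini's theorem gives $\mathbb E\,N_{h,m}(X_{h+1,m})=O(nLe^{-L})$. By Markov's inequality, we may assume that

$$N_{h,m}(X_{h+1,m})\le1.\tag{18}$$

Second, condition on the stage $h+1$ regressions and fix $P\in\mathcal P$. Let $F(P)$ be the set of states it does not fit. The test states are independent, so $P$ fits all of them with probability at most $\exp(-\sum_{m\in J}N_{h,m}(F(P)))$. A union bound over $\mathcal P$ shows that, except with probability $e^{-L}$, the chosen projection satisfies

$$\sum_{m\in J}N_{h,m}(F_{h+1,m})\le\log|\mathcal P|+L=\tilde O\big(b\min\{k,b\}\big).\tag{19}$$

For the spectral rule, the left side is zero.

### B.4 Value of the returned policies

**Pessimism.** We show by backward induction that $\hat V_{h,m}\le V_{h,m}^{\hat\pi_m}$ outside $X_{h,m}$. By the induction hypothesis, (17) and (18),

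$$\langle\phi,\theta_m\rangle\le Q_{h,m}^{\hat\pi_m}+2\,\mathbb P_{h,m}(X_{h+1,m}\mid\cdot)\le Q_{h,m}^{\hat\pi_m}+\gamma\omega ,$$

because $2\sqrt{17\kappa}\le\gamma$. At $h=H$ the transition term is absent.

At a valid state, the score of the chosen action is at most $\langle\phi,\theta_m\rangle-\gamma\omega$, and hence at most $V_{h,m}^{\hat\pi_m}(s)$. Clipping preserves this inequality, since $V_{h,m}^{\hat\pi_m}\ge-1$.

**Comparison with any policy.** Let $s\notin X_{h,m}\cup F_{h,m}$ and write $\varepsilon=\varepsilon_{h,m}$. The actor's grid contains some $\beta\in[\varepsilon+3\gamma,\,2(\varepsilon+3\gamma)]$. Use validity, (16), the definition of $a_\beta$, and (16) again. For every action $a$, the validation score of $a_\beta$ is at least

$$\begin{aligned}
\langle\phi(s,a_\beta),\theta_m\rangle-3\gamma\omega(s,a_\beta)
&\ge\langle\phi(s,a_\beta),\tilde\theta_m\rangle-\beta\omega(s,a_\beta)\\
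&\ge\langle\phi(s,a),\tilde\theta_m\rangle-\beta\omega(s,a)\\
&\ge\langle\phi(s,a),\theta_m\rangle-(3\varepsilon+6\gamma)\,\omega(s,a).
\end{aligned}$$

Fix any policy $\pi$ and put $\Delta_h=(V_{h,m}^\pi-\hat V_{h,m})_+$. Since $V^\pi_{h,m}\le1$, clipping cannot increase this positive part. So at every state,

$$\Delta_h(s)\le2\cdot\mathbf 1\{s\in X_{h,m}\cup F_{h,m}\}+\mathbb E_{a\sim\pi_h(\cdot\mid s)}\Big[(3\varepsilon_{h,m}+6\gamma)\omega(s,a)+\mathbb P_{h,m}\Delta_{h+1}(s,a)\Big].$$

Unroll this inequality from $s_{1,m}$. Bound the probability of entering an exceptional state by (17) and (18), and use $\omega\le\sqrt\kappa\,\|\phi\|_{\Sigma_{h,m}^{-1}}$. Together with pessimism, this proves (2) with

$$c_{h,m}=\sqrt\kappa\Big(3\varepsilon_{h,m}+6\gamma+2\sqrt{\kappa\big(17+N_{h,m}(F_{h+1,m})\big)}\Big),$$

where the last term is omitted at $h=H$. The events used do not depend on $\pi$. Summing (16) and (19) over the blocks gives the stated bounds on $\sum_mc_{h,m}^2$.

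### B.5 Counting calls

The actor is evaluated at no more than $HM(n+1)$ states, with $O(L)$ calls each. The spectral rule makes no further calls and otherwise needs only matrix computations. The search rule makes at most $HMn(3/\epsilon)^b$ further calls. By the choice of $L$, the totals are at most $e^L$ and $e^{bL}$, respectively.

By Cauchy–Schwarz, (2) implies (1) with $R=\max_h\sum_mc_{h,m}^2$. Given $T\ge e^L$, we may use any of the following:

- the search rule with $b=1$, which gives $R=\tilde O(MD)$;
- the spectral rule, which gives $R=\tilde O\big(k(M+D+\sqrt{Md})\big)$;
- the search rule with $b=\min\{M,\lfloor(\log T)/L\rfloor\}$, which gives $R=\tilde O\big(k(M+D+MD/\log T)\big)$.

The best of the three is $\tilde O(R^\star(T))$. ∎
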